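\documentclass[oneside,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator*{\argmax}{arg\,max}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\title{A Simple Proof of Noise-Tolerant PAC Learning\\ of Multiclass Linear Classifiers}
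\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adhikari and Zeng recently showed that $k$-class linear classifiers with a margin are PAC learnable in polynomial time under nasty noise, provided that the marginal is a mixture of bounded covariance distributions. Their proof combines robust clustering, which rests on list-decodable mean estimation, with a subgradient analysis of the hinge loss. We give a proof of under two pages that uses neither. Our learner is one convex feasibility program, in which a sample may violate the margin only in proportion to its distance from its nearest neighbors with the same label. The metric is a variable of the program. The same proof raises the noise tolerance from order $1/k^2$ to the optimal order $1/k$, which was left open, and lowers the sample size to $O(k(d+\log(k/\delta)))$.
\end{abstract}

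\section{Introduction}

We study the learning of multiclass linear classifiers from a sample that an adversary has partly rewritten. In general, error $\epsilon$ is out of reach once the noise rate exceeds about $\epsilon$~\cite{KL93,BEK02}. For two classes, Talwar~\cite{Tal20} and Shen~\cite{She25} showed that a margin together with a concentrated marginal removes this obstacle. Adhikari and Zeng~\cite{AZ26} extended their results to $k$ classes, nasty noise and heavy tails. Their learner first recovers the mixture components with the clustering algorithm of~\cite{DKLP}, then prunes the clusters by label, and finally minimizes the hinge loss. Recovering the components is a substantial task, and the learner is never asked to report them. This suggests a question:
\begin{quote}
Can the classifier be found directly, without clustering the sample or identifying its outliers?
\end{quote}

We show that it can, and that the analysis then becomes elementary. Let $k\ge2$. A matrix $W\in\R^{k\times d}$ with rows $w_1,\dots,w_k$ defines a classifier, with ties broken arbitrarily, and a margin:
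\[
h_W(x)=\argmax_{y\in[k]}\inner{w_y}{x},\qquad
M_W(x,y)=\min_{y'\ne y}\inner{w_y-w_{y'}}{x}.
\]
The noise model is that of Bshouty, Eiron and Kushilevitz~\cite{BEK02}.

\begin{definition}[Learning with nasty noise]
Fix a distribution $\D_X$ on $\R^d$, a target $W^*$ and a noise rate $\eta$. First, $n$ independent instances are drawn from $\D_X$ and labeled by $h_{W^*}$. An adversary who sees them and knows the learner then replaces at most $\eta n$ of the pairs by arbitrary elements of $\R^d\times[k]$. The learner receives the result $S=((x_i,y_i))_{i=1}^n$. With probability at least $1-\delta$, it must output $\widehat W$ such that
\[
\err(\widehat W):=\Pr_{x\sim\D_X}\bigl(h_{\widehat W}(x)\ne h_{W^*}(x)\bigr)\le\epsilon .
\]
An index $i$ is \emph{dirty} if its pair was replaced, and \emph{clean} otherwise.
\end{definition}

\subsection{Main results}

We work under the three assumptions of~\cite{AZ26}.

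\begin{assumption}[Margin]\label{ass:margin}
$\norm{W^*}_F\le1$, and $M_{W^*}(x,h_{W^*}(x))\ge\gamma$ for all $x$ in the support of $\D_X$.
\end{assumption}

\begin{assumption}[Mixture of bounded covariance]\label{ass:mixture}
$\D_X=\sum_{j=1}^K q_j\D_j$, where every mixing weight $q_j$ is at least $\alpha$.\footnote{This is the meaning given to $q_j$ and $\alpha$ in Section~5.3 and Appendices~C and~D of~\cite{AZ26}.} Each $\D_j$ has mean $\mu_j$ and covariance $\Sigma_j\preceq\sigma^2I_d$, where $\sigma>0$.
\end{assumption}

\begin{assumption}[Mixture of logconcaves]\label{ass:logconcave}
Assumption~\ref{ass:mixture} holds and every $\D_j$ is logconcave.
\end{assumption}

Throughout, $\epsilon,\delta\in(0,1)$, logarithms are natural, and $c$ is a sufficiently large universal constant.

\begin{theorem}[Main theorem, bounded covariance]\label{thm:cov}
Let Assumptions~\ref{ass:margin} and~\ref{ass:mixture} hold with $\gamma\ge\max\{440\sigma,\,4\sigma/\sqrt\epsilon\}$, and let
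\begin{equation}\label{eq:params}
\eta\le\frac\alpha4,\qquad n\ge\frac c\alpha\Bigl(d+\log\frac1{\alpha\delta}\Bigr).
\end{equation}
Then Algorithm~\ref{alg:main} runs in polynomial time, and its output satisfies $\err(\widehat W)\le\epsilon$ with probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[Main theorem, logconcave]\label{thm:log}
Under Assumptions~\ref{ass:margin} and~\ref{ass:logconcave} and condition~\eqref{eq:params}, the same conclusion holds whenever $\gamma\ge\max\{440\sigma,\,3\sigma(\log\frac2\epsilon+1)\}$.
\end{theorem}

\begin{remark}[Comparison with~\cite{AZ26}]
The two main theorems of~\cite{AZ26} take $\alpha\in[0.6/k,1/k]$ and $\gamma>4C\sigma$, where $C$ is an unspecified large universal constant. For us $C=110$ suffices. In that range of $\alpha$, the remaining sufficient conditions compare as follows.
\begin{center}
\renewcommand{\arraystretch}{1.25}
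\begin{tabular}{lll}
\toprule
 & Adhikari and Zeng & Theorems~\ref{thm:cov} and~\ref{thm:log}\\
\midrule
Noise rate & $2^{-12}/k^2$ & $0.15/k$\\
Sample size & $O(k^2(d\log d+\log\frac{k}{\epsilon\delta}))$ & $O(k(d+\log\frac k\delta))$\\
Margin, bounded covariance & $8\sigma\sqrt{k/\epsilon}$ & $4\sigma/\sqrt\epsilon$\\
Margin, logconcave & $8\sigma(\log\frac k\epsilon+1)$ & $3\sigma(\log\frac2\epsilon+1)$\\
\bottomrule
\end{tabular}
\end{center}
Each of our conditions is weaker, so both learning guarantees of~\cite{AZ26} follow in full. Those guarantees are stated there for a particular algorithm. Replacing that algorithm is part of the simplification. Ours takes the same inputs and also returns a linear classifier.
\end{remark}

\begin{remark}[The noise rate is optimal within a factor of two]\label{rem:lower}
This follows from the usual indistinguishability argument~\cite{KL93,BEK02}. Let $\D_X$ be uniform on the $k$ points $\gamma\sqrt k\,e_j\in\R^k$, so that $\alpha=1/k$. Every labeling of these points satisfies Assumption~\ref{ass:margin}, by a matrix with one entry $1/\sqrt k$ in each column. Take two labelings that differ at one point. If $\eta>\alpha/2$, then with probability tending to $1$ as $n$ grows, the adversary can split the copies of that point evenly between the two labels. The two targets then produce the same sample, and no classifier has error below $1/k$ for both.
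\end{remark}

\subsection{Overview of techniques}

{\bfseries Algorithmic design.}\
Take any sample, clean or dirty, and any $m\approx\alpha n/2$ samples with the same label. At least half of the latter are clean. So the target can violate the margin at the first sample only by about its distance to the others, measured in the seminorm $u\mapsto\norm{W^*u}_2$. We do not know this seminorm, but it is given by a positive semidefinite matrix $P$ of trace at most $1$. We therefore search for $W$ and $P$ together. Distances are concave in $P$ and margins are concave in $W$, so the search is convex.

{\bfseries Margin analysis.}\
A matrix of bounded trace cannot spread out a distribution of bounded covariance. Whichever $P$ the program picks, each component keeps $m$ clean samples within distance $O(\sigma)$ of its mean. A single constraint, the one for these samples, forces a large margin at that mean. A tail bound then handles the rest of the component.

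{\bfseries Sample complexity.}\
The sample must have this property for all $P$ at once. A Gaussian projection, as in Depersin and Lecu\'e~\cite{DL22}, reduces this to uniform convergence for halfspaces.

\section{Related Work}

Noise-tolerant multiclass learning appears to need distributional assumptions, since even random classification noise leads to superpolynomial statistical query lower bounds~\cite{DMRT25}. See~\cite{DIM26} for efficient learners under Gaussian marginals.

The setting studied here begins with Talwar~\cite{Tal20}, who analyzed the optimality conditions of the hinge loss under a ``dense pancake'' condition. Shen~\cite{She25} added a reweighting step to tolerate a constant rate of malicious noise. Li~\cite{Li26} studied higher-degree sum-of-squares reweighting for two classes, under both malicious and nasty noise, and showed that label-oblivious variance reweighting cannot avoid a $\sqrt\eta$ term. Our program uses the labels and does no reweighting. The closest work is~\cite{AZ26}, to which the multiclass problem and the theorems we reprove are due. The clustering theorem of~\cite{DKLP} used there requires the component means to be well separated. No separation condition enters our argument.

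Our ingredients have precedents. The root mean square distance to the $m$ nearest neighbors is the empirical \emph{distance to a measure} of Chazal, Cohen-Steiner and M\'erigot~\cite{CCM11}. Such distances are standard outlier scores, recently applied to robust $k$-means in~\cite{JZ26}. Learning a metric for nearest neighbors by semidefinite programming appears in~\cite{WS09}. Matrices of bounded trace stand in for unknown parameters or directions in the robust estimators of~\cite{CSV17,CDG19}. Definition~\ref{def:core} below is a relative of Talwar's density condition, and the Gaussian argument that verifies it is adapted from~\cite{DL22}. Our contribution is to bound the margin violations by neighbor distances in a jointly chosen metric, and to observe that this alone proves the theorems.

\section{Preliminaries}

\textbf{Seminorms and margins.}
For a symmetric matrix $P\succeq0$, write $\norm u_P=\sqrt{u^\top Pu}$. This is a seminorm in $u$, and $\norm u_P\le\norm u_Q$ when $P\preceq Q$. Note that $\norm{Wu}_2=\norm u_{W^\top W}$ and $\tr(W^\top W)=\norm W_F^2$. For $y\ne y'$, Cauchy--Schwarz gives $|\inner{w_y-w_{y'}}u|\le\sqrt2\norm{Wu}_2$. Hence
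\begin{equation}\label{eq:lip}
|M_W(x,y)-M_W(x',y)|\le\sqrt2\,\norm{W(x-x')}_2 .
\end{equation}
Also, $M_W(x,y)>0$ implies $h_W(x)=y$.

\textbf{Groups.}
Let $m=\lceil\alpha n/2\rceil$. A \emph{group} is a set $T\subseteq[n]$ of $m$ indices that all carry the same label in $S$. For $i\in T$, put
\[
r_P(i,T)=\Bigl(\frac1m\sum_{t\in T}\norm{x_i-x_t}_P^2\Bigr)^{1/2}.
\]

The randomness of the sample enters only through the following property.

\begin{definition}[Dense cores]\label{def:core}
The sample $S$ has \emph{dense cores} if, for every $j\in[K]$ and every $Q\succeq0$ with $\tr Q\le3$, at least $m$ clean indices $i$ satisfy $\norm{x_i-\mu_j}_Q\le20\sigma$.
\end{definition}

\section{Algorithm}

The learner searches the convex set
\[
\B=\bigl\{(W,P):\ W\in\R^{k\times d},\ \norm W_F\le1,\ P\in\R^{d\times d},\ P\succeq0,\ \tr P\le1\bigr\}.
\]

\begin{algorithm}[h]
\caption{Multiclass SVM with nearest-neighbor slack}
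\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Sample $S=((x_i,y_i))_{i=1}^n$, weight bound $\alpha$, margin $\gamma$.
\STATE Find any $(\widehat W,\widehat P)\in\B$ that satisfies
\begin{equation}\label{eq:program}
M_{\widehat W}(x_i,y_i)+2\,r_{\widehat P}(i,T)\ \ge\ \tfrac34\gamma
\qquad\text{for every group $T$ and every $i\in T$.}
\end{equation}
\RETURN $\widehat W$.
\end{algorithmic}
\end{algorithm}

There are exponentially many constraints, but they can be checked by sorting. For each $i$, the tightest one is given by the $m$ samples with label $y_i$ that are nearest to $x_i$, counting $x_i$ itself. The constant $\frac34$ leaves the room that the ellipsoid method needs.

\section{Analysis}

The analysis consists of five short lemmas. The first four are deterministic and the last concerns sampling. They are proved in Appendices~\ref{app:margin}--\ref{app:sample}. The only outside results are the four standard facts in Appendix~\ref{app:useful}.

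\subsection{Pointwise Margin Analysis}

The target satisfies every constraint with room to spare, even at dirty samples.

\begin{lemma}[The target is feasible]\label{lem:feasible}
Let Assumption~\ref{ass:margin} hold, let $\eta\le\alpha/4$, and put $P^*=W^{*\top}W^*$. Then $(W^*,P^*)\in\B$, and $M_{W^*}(x_i,y_i)+2r_{P^*}(i,T)\ge\gamma$ for every group $T$ and every $i\in T$.
\end{lemma}

Conversely, every solution agrees with the target at the component means. Write $\ell_j=h_{W^*}(\mu_j)$.

\begin{lemma}[Margin at the means]\label{lem:means}
Let Assumption~\ref{ass:margin} hold with $\gamma\ge440\sigma$, and let $S$ have dense cores. If $(\widehat W,\widehat P)\in\B$ satisfies~\eqref{eq:program}, then for every $j\in[K]$,
\[
M_{W^*}(\mu_j,\ell_j)\ge\gamma/2\qquad\text{and}\qquad M_{\widehat W}(\mu_j,\ell_j)\ge\gamma/2 .
\]
\end{lemma}

\subsection{Analysis of the Algorithm}

A margin at the mean determines the prediction on almost all of the component. This is the only step at which the two theorems differ.

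\begin{lemma}[From the mean to the component]\label{lem:error}
Assume the hypotheses of Theorem~\ref{thm:cov} or of Theorem~\ref{thm:log}. If $\norm W_F\le1$ and $M_W(\mu_j,\ell_j)\ge\gamma/2$, then $\Pr_{x\sim\D_j}(h_W(x)\ne\ell_j)\le\epsilon/2$.
\end{lemma}

As usual for convex programs, we measure running time with the input written in binary.

\begin{lemma}[Running time]\label{lem:time}
Let Assumption~\ref{ass:margin} hold and let $\eta\le\alpha/4$. Then a point of $\B$ satisfying~\eqref{eq:program} can be found in time polynomial in $k$ and the length of the input.
\end{lemma}

\subsection{Sample Complexity}

\begin{lemma}[Samples have dense cores]\label{lem:sample}
Under Assumption~\ref{ass:mixture} and condition~\eqref{eq:params}, with probability at least $1-\delta$ the sample $S$ has dense cores, whatever the adversary does.
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:cov} and~\ref{thm:log}]
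By Lemma~\ref{lem:time}, the algorithm finds a solution in polynomial time. By Lemma~\ref{lem:sample}, $S$ has dense cores with probability at least $1-\delta$. In that case Lemmas~\ref{lem:means} and~\ref{lem:error} show that, under $\D_j$, each of $h_{\widehat W}$ and $h_{W^*}$ differs from $\ell_j$ with probability at most $\epsilon/2$. So they disagree with probability at most $\epsilon$ under every $\D_j$, and hence under $\D_X$.
\end{proof}

\section{Conclusion and Limitations}

Under the margin and mixture assumptions, one convex program learns multiclass linear classifiers at nasty noise rate $\alpha/4$. In particular, noise of order $1/k$ can be tolerated using only second moments, which answers the question in the conclusion of~\cite{AZ26}.

Our results concern Algorithm~\ref{alg:main}, and we make no claim about the hinge loss minimizer of~\cite{AZ26}. We have not optimized the constant $440$, or tried to close the factor of two in Remark~\ref{rem:lower}. The ellipsoid method gives a polynomial of high degree, and a fast solver for~\eqref{eq:program} would be useful.

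\begin{thebibliography}{DMRT25}
\small

\bibitem[AZ26]{AZ26}
R.~Adhikari and S.~Zeng.
Efficient and noise-tolerant PAC learning of multiclass linear classifiers.
arXiv:2605.18662, 2026.

\bibitem[BEK02]{BEK02}
N.~H. Bshouty, N.~Eiron, and E.~Kushilevitz.
PAC learning with nasty noise.
\emph{Theoretical Computer Science}, 288(2):255--275, 2002.

\bibitem[CCM11]{CCM11}
F.~Chazal, D.~Cohen-Steiner, and Q.~M\'erigot.
Geometric inference for probability measures.
\emph{Foundations of Computational Mathematics}, 11(6):733--751, 2011.

\bibitem[CDG19]{CDG19}
Y.~Cheng, I.~Diakonikolas, and R.~Ge.
High-dimensional robust mean estimation in nearly-linear time.
In \emph{SODA}, 2019.

\bibitem[CSV17]{CSV17}
M.~Charikar, J.~Steinhardt, and G.~Valiant.
Learning from untrusted data.
In \emph{STOC}, 2017.

\bibitem[DIM26]{DIM26}
I.~Diakonikolas, G.~Iakovidis, and M.~Ma.
Polynomial-time robust multiclass linear classification under Gaussian marginals.
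arXiv:2605.21428, 2026.

\bibitem[DKLP23]{DKLP}
I.~Diakonikolas, D.~M. Kane, J.~C.~H. Lee, and T.~Pittas.
Clustering mixtures of bounded covariance distributions under optimal separation.
arXiv:2312.11769, 2023.

\bibitem[DL22]{DL22}
J.~Depersin and G.~Lecu\'e.
Robust sub-Gaussian estimation of a mean vector in nearly linear time.
\emph{Annals of Statistics}, 50(1), 2022. arXiv:1906.03058.

\bibitem[DMRT25]{DMRT25}
I.~Diakonikolas, M.~Ma, L.~Ren, and C.~Tzamos.
Statistical query hardness of multiclass linear classification with random classification noise.
In \emph{ICML}, 2025.

\bibitem[GLS88]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem[JZ26]{JZ26}
T.~Jiang and Y.~Zhou.
Simple KNN-based outlier detection achieves robust clustering.
arXiv:2605.07130, 2026.

\bibitem[KL93]{KL93}
M.~Kearns and M.~Li.
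Learning in the presence of malicious errors.
\emph{SIAM Journal on Computing}, 22(4):807--837, 1993.

\bibitem[Li26]{Li26}
X.~Li.
Sum-of-squares degree barriers for the reweighted-hinge method in robust halfspace learning: a Christoffel-function characterization.
arXiv:2606.17215, 2026.

\bibitem[LV07]{LV07}
L.~Lov\'asz and S.~Vempala.
The geometry of logconcave functions and sampling algorithms.
\emph{Random Structures \& Algorithms}, 30(3):307--358, 2007.

\bibitem[She25]{She25}
J.~Shen.
Efficient PAC learning of halfspaces with constant malicious noise rate.
In \emph{ALT}, 2025. arXiv:2410.01186.

\bibitem[Tal20]{Tal20}
K.~Talwar.
On the error resistance of hinge loss minimization.
In \emph{NeurIPS}, 2020. arXiv:2012.00989.

\bibitem[VC71]{VC71}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory of Probability and Its Applications}, 16(2):264--280, 1971.

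\bibitem[WS09]{WS09}
K.~Q. Weinberger and L.~K. Saul.
Distance metric learning for large margin nearest neighbor classification.
\emph{Journal of Machine Learning Research}, 10:207--244, 2009.

\end{thebibliography}

\clearpage
\appendix

\section{Pointwise Margin Analysis}\label{app:margin}

\begin{proof}[Proof of Lemma~\ref{lem:feasible} (the target is feasible)]
We have $P^*\succeq0$ and $\tr P^*=\norm{W^*}_F^2\le1$, so $(W^*,P^*)\in\B$. Fix a group $T$ and $i\in T$. At most $\eta n\le m/2$ indices are dirty, so at least half of $T$ is clean. Let $t$ be a clean index of $T$ that minimizes $\norm{x_i-x_t}_{P^*}$. Then $r_{P^*}(i,T)^2\ge\frac12\norm{x_i-x_t}_{P^*}^2$. Since $y_t=y_i$, inequality~\eqref{eq:lip} and Assumption~\ref{ass:margin} give
\[
M_{W^*}(x_i,y_i)\ \ge\ M_{W^*}(x_t,y_t)-\sqrt2\,\norm{x_i-x_t}_{P^*}\ \ge\ \gamma-2r_{P^*}(i,T).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:means} (margin at the means)]
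Fix $j$ and apply Definition~\ref{def:core} to
\[
Q=\widehat P+\widehat W^\top\widehat W+W^{*\top}W^*,
\]
which has trace at most $3$. We obtain a set $T$ of $m$ clean indices such that, for $t\in T$, each of $\norm{x_t-\mu_j}_{\widehat P}$, $\norm{\widehat W(x_t-\mu_j)}_2$ and $\norm{W^*(x_t-\mu_j)}_2$ is at most $20\sigma$. By~\eqref{eq:lip} and $20\sqrt2<30$, every $t\in T$ satisfies
\[
M_{W^*}(\mu_j,y_t)\ \ge\ M_{W^*}(x_t,y_t)-30\sigma\ \ge\ \gamma-30\sigma\ \ge\ \gamma/2 .
\]
This is positive, so $y_t=\ell_j$. The first claim follows, and $T$ is a group.

Take any $i\in T$. The triangle inequality gives $r_{\widehat P}(i,T)\le40\sigma$. By~\eqref{eq:lip} and the constraint~\eqref{eq:program} for $(i,T)$,
\[
M_{\widehat W}(\mu_j,\ell_j)\ \ge\ M_{\widehat W}(x_i,y_i)-30\sigma\ \ge\ \tfrac34\gamma-80\sigma-30\sigma\ \ge\ \gamma/2 .\qedhere
\]
\end{proof}

\section{Analysis of Algorithm~\ref{alg:main}}\label{app:alg}

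\begin{proof}[Proof of Lemma~\ref{lem:error} (from the mean to the component)]
Let $x\sim\D_j$ and $Z=W(x-\mu_j)$, so that $\E\norm Z_2^2=\tr(W\Sigma_jW^\top)\le\sigma^2$. If $h_W(x)\ne\ell_j$, then $M_W(x,\ell_j)\le0$, and~\eqref{eq:lip} forces $\norm Z_2\ge\gamma/\sqrt8$. In the setting of Theorem~\ref{thm:cov}, Markov's inequality bounds the probability of this by $8\sigma^2/\gamma^2\le\epsilon/2$. In the setting of Theorem~\ref{thm:log}, $Z$ is logconcave and $\gamma/\sqrt8>\sigma(\log\frac2\epsilon+1)$, so Lemma~\ref{lem:tail} bounds it by $\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:time} (running time)]
We check the hypotheses of Lemma~\ref{lem:ellipsoid}, in the space of pairs $(W,P)$ with $P$ symmetric and with the Frobenius norm.

\emph{Separation.} Separation from $\B$ is standard. On $\B$, the constraint for $(i,T)$ is equivalent to
\[
\max\bigl\{0,\tfrac34\gamma-M_W(x_i,y_i)\bigr\}^2-\frac4m\sum_{t\in T}(x_i-x_t)^\top P(x_i-x_t)\ \le\ 0 .
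\]
The left side is convex and piecewise quadratic in $(W,P)$. For each $i$ that lies in some group, sorting finds the group that maximizes it. If that constraint is violated, a subgradient gives a separating hyperplane.

\emph{Radii.} The set $\B$ lies in the ball of radius $2$ about the origin, and contains the ball of radius $\frac1{2d}$ about $(0,\frac1{2d}I_d)$. Let $R=\max_i\norm{x_i}_2$. Each function $M_W(x_i,y_i)+2r_P(i,T)$ is concave on $\B$, being a minimum of linear functions plus the square root of a linear function. It is at least $-2R$ on $\B$, and at least $\gamma$ at $(W^*,P^*)$ by Lemma~\ref{lem:feasible}. For $\lambda=\gamma/(4\gamma+8R)$ we have $(1-\lambda)\gamma-2\lambda R=\frac34\gamma$. Hence all of $(1-\lambda)(W^*,P^*)+\lambda\B$ is feasible. This set contains a ball of radius $\rho=\lambda/(2d)$, and $\log(1/\rho)$ is polynomial in the length of the input.
\end{proof}

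\section{Sample Complexity}\label{app:sample}

\begin{proof}[Proof of Lemma~\ref{lem:sample} (samples have dense cores)]
Let $\tilde x_1,\dots,\tilde x_n$ be the instances before corruption, and let $I_j$ be the set of indices drawn from $\D_j$. Conditionally on $I_j$, these instances are independent draws from $\D_j$. Apply Lemmas~\ref{lem:chernoff} and~\ref{lem:vc} to each of the $K\le1/\alpha$ components, each time with failure probability $\alpha\delta/2$. With probability at least $1-\delta$, for every $j$ we have $|I_j|\ge0.9\alpha n$ and
\begin{equation}\label{eq:directions}
\frac{\bigl|\{i\in I_j:\inner g{\tilde x_i-\mu_j}>10\sigma\}\bigr|}{|I_j|}\ \le\ \frac{\norm g_2^2}{100}+0.02
\qquad\text{for all }g\in\R^d .
\end{equation}
Here $\norm g_2^2/100$ is Chebyshev's bound on the $\D_j$-probability of the halfspace in question.

Fix such a sample, an index $j$, and $Q\succeq0$ with $\tr Q\le3$. Let $f$ be the fraction of $i\in I_j$ with $\norm{\tilde x_i-\mu_j}_Q>20\sigma$, and draw $g\sim N(0,Q)$. For each such $i$, the variable $\inner g{\tilde x_i-\mu_j}$ is a centered Gaussian with standard deviation above $20\sigma$. It therefore exceeds $10\sigma$ with probability at least $\Pr(N(0,1)>\frac12)>0.3$. Since $\E\norm g_2^2=\tr Q\le3$, taking expectations in~\eqref{eq:directions} gives $0.3f\le0.05$, that is, $f\le\frac16$.

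So at least $\frac56\cdot0.9\alpha n=\frac34\alpha n$ indices satisfy $\norm{\tilde x_i-\mu_j}_Q\le20\sigma$. The adversary replaces at most $\alpha n/4$ of them. The number that remain clean is an integer no smaller than $\alpha n/2$, and so is at least $m$.
\end{proof}

\section{Useful Lemmas}\label{app:useful}

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
A binomial random variable with $n$ trials and success probability at least $\alpha$ is smaller than $0.9\alpha n$ with probability at most $e^{-\alpha n/200}$.
\end{lemma}

\begin{lemma}[Uniform convergence for halfspaces~\cite{VC71}]\label{lem:vc}
There is a universal constant $c_0$ with the following property. Draw at least $c_0(d+\log\frac1\beta)$ independent points from any distribution on $\R^d$. With probability at least $1-\beta$, the empirical frequency of every affine halfspace is within $0.02$ of its probability.
\end{lemma}

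\begin{lemma}[Logconcave tails; see {\cite[Lemma~5.17]{LV07}}]\label{lem:tail}
If $Z$ is a logconcave random vector with $\E\norm Z_2^2\le\sigma^2$, then $\Pr(\norm Z_2>t\sigma)\le e^{1-t}$ for all $t>1$. This applies to affine images of logconcave vectors, which are again logconcave.
\end{lemma}

\begin{lemma}[Ellipsoid method {\cite[Chapter~3]{GLS88}}]\label{lem:ellipsoid}
Let $F\subseteq\R^N$ be a closed convex set that lies in the ball of radius $2$ about the origin and contains some ball of radius $\rho<1$. Suppose that an oracle, given a rational point, either confirms that it lies in $F$ or returns a hyperplane separating it from $F$, in polynomial time. Then a point of $F$ can be found with $\poly(N,\log\frac1\rho)$ oracle calls on points of polynomial encoding length, and polynomial additional work.
\end{lemma}

\end{document}
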